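# Determination of individualized quarantine durations during a branching epidemic with unknown assortative mixing

Claude

*Autonomous unpublished manuscript*

**Summary.** A quarantine rule can be designed so that few infected people are released undetected. When transmission is heterogeneous, this need not stop the epidemic. We control the total number of infections in a branching epidemic with partly hidden types and an unknown transmission kernel. We assume that mixing is reciprocal and assortative, with a bounded community part and a subcritical local part. We also assume that quarantine misses a known fraction of cases at random, and that the features, incubation period and infector of every case are recorded.

We construct a policy that learns from the outbreak and respects a budget on the average quarantine duration in every generation. If one of $e^V$ candidate rules has reproduction number at most $1-\Delta$, the expected size of an outbreak started by $Z_0$ cases is at most of order $Z_0/\Delta+V/\Delta^2$, up to powers of $\log(e/\Delta)$. This is minimax optimal up to such powers when $V\ge\log^4(e/\Delta)$. If reciprocity and assortativity are dropped and quarantine reaches more than half of the cases, no policy attains the bound.

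## 1. Introduction

Quarantine interrupts transmission, but most of its cost falls on people who are not infected. Its duration is traditionally a high quantile of the incubation period (Farewell et al., 2005). Wang and Wang (2020) let the duration depend on individual features. They minimize the average duration for uninfected people subject to a bound on the escape probability, the chance that an infected person is released before showing symptoms. Their discussion leaves open how to control subsequent infections more precisely, and records a referee's concern that onward transmission is hard to measure and to model.

Work on onward transmission usually starts from a next-generation matrix between observed groups. If that matrix is symmetrizable and positive semidefinite, the reproduction number is convex in the intervention (Friedland, 1981; Cairns, 1989). Delmas et al. (2021) extend this to kernels. Talaei et al. (2026) optimize isolation rates under a spectral constraint in a specified network model, and Mannor and Xu (2012) control the growth rate of a given multitype branching process.

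Less is known when the matrix is unavailable. Wallinga et al. (2010) use reciprocity to rank groups from incidence data. Han et al. (2014) optimize against all matrices consistent with past observations, and Bizzotto et al. (2026) bound the reproduction number of a partially known matrix. Hidden states cause a further difficulty: Hu and Wager (2023) show that they make the evaluation of an untried policy polynomially slower than the parametric rate. We know of no earlier result that determines how many infections it costs to learn to stop an epidemic with hidden types.

In this paper we answer that question for reciprocal and assortative mixing, under the conditions of Section 2. Our policy needs records of who infected whom, but it fits no transmission model. Its expected outbreak size has two terms. The first, $Z_0/\Delta$, can arise even when the kernel is known. The second, $V/\Delta^2$ up to logarithms, is the cost of learning, and it does not depend on the number of hidden types. A version of the policy stops the outbreak under every budget above the infimum needed by fixed individualized rules chosen with full knowledge of the kernel. Section 3 gives the lower bounds.

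## 2. Adaptive quarantine rule

Each infected person has a type $\xi$ in an arbitrary measurable space. The type determines the features $X$ and the incubation period $Y$, and the rest of it is unobserved. Without quarantine, a case of type $\xi$ infects a random finite family of new cases. The law of this family depends only on $\xi$, and different cases act independently. Let $K(\xi,\cdot)$ be its mean measure, and write $Kf(\xi)=\int f(\xi')K(\xi,d\xi')$.

A *rule* assigns a duration $t(X)\ge0$. As in Remark 1 of Wang and Wang (2020), quarantine reaches a fraction $\theta$ of cases. We take $\theta\in(0,1)$ to be known, and cases to be reached independently of everything else. A case who is reached and has $Y\le t(X)$ infects nobody. Every other case transmits as usual. A case therefore transmits with probability
$$s_t(\xi)=1-\theta\,1\{Y\le t(X)\}.$$
A *randomized rule* draws a rule independently for each person, and its profile $s$ is the corresponding average of the $s_t$. For any measurable $s$ with values in $[1-\theta,1]$, define
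$$T_sf=s\,Kf,\qquad R(s)=\lim_{l\to\infty}\|T_s^l1\|_\infty^{1/l}.$$
We call $R(t)=R(s_t)$ the reproduction number under $t$. The value $R_0$ at $s\equiv1$ is assumed to exceed 1.

Let $\mathbb E_0$ denote expectation under the feature distribution of uninfected people, which is fixed and known. Fix a budget $b>0$. Before each generation, a *policy* chooses a randomized rule with $\mathbb E_0t(X)\le b$. It may use the features, incubation periods, infectors and numbers of secondary cases of all earlier generations. The outbreak starts with $Z_0\ge1$ cases of arbitrary types, and $N$ is the total number of cases. The problem is to make $\mathbb EN$ small without knowing $K$.

**Remark 1.** Take $R_0=4$, $\theta=0.8$ and escape probability $0.05$. Under homogeneous mixing the reproduction number is $0.96$. Now let a group forming 5% of the population be released at once, and let everyone else be held long enough for symptoms to appear. Suppose each case causes on average 3.5 infections at random in the population and 0.5 in his or her own group. Then $R_0$ is still 4, and 5% of cases in the uncontrolled epidemic belong to the released group. However,
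$$T_s=\begin{pmatrix}0.675&3.325\\0.035&0.765\end{pmatrix},\qquad R(s)\approx1.06 .$$

### 2.1 Derivation of the bound on outbreak size

We use two conditions. They involve constants $B\ge1$ and $r\in[0,1)$ and a probability measure $\pi$ on the types, none of which is known to the policy.

**Condition 1.** The number of people infected by a case of any type has second moment at most $B$, and
$$K(\xi,d\xi')=\kappa(\xi,\xi')\,\pi(d\xi')+Q(\xi,d\xi'),$$
where $B^{-1}\le\kappa\le B$ and $Q$ is a nonnegative kernel with $Q1\le r$.

**Condition 2.** The operator $K$ is self-adjoint and positive semidefinite on $L^2(\pi)$.

Condition 1 separates community from local transmission, in the spirit of Ball et al. (1997). The local part $Q$ may be singular, but it cannot sustain an epidemic alone. Poisson and negative binomial offspring numbers are allowed.

Condition 2 is what we mean by reciprocal and assortative mixing. It holds when people mix proportionately within any collection of settings. Hidden differences in susceptibility and infectiousness are absorbed into $\pi$.

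For $\Delta\in(0,1)$ write $L=\log(e/\Delta)$.

**Theorem 1.** *Let $\mathcal T$ be a finite set of rules, each with $\mathbb E_0t(X)\le b$, and let $V=\log(2|\mathcal T|)$. Consider the policy of Section 2.2, which depends only on $\mathcal T$ and $\theta$. Under Conditions 1 and 2, if $\min_{t\in\mathcal T}R(t)\le1-\Delta$, then the outbreak ends almost surely and*
$$\mathbb EN\le C\left(\frac{Z_0}{\Delta}+\frac{VL^{20}}{\Delta^2}\right),$$
*where $C$ depends only on $\theta$, $r$ and $B$.*

For a qualitative conclusion, no list of candidate rules is needed.

**Corollary 1.** *Let $X\in\mathbb R^d$. There is a policy, depending only on $\theta$, $b$ and the feature distribution of uninfected people, with the following property. Under Conditions 1 and 2, $\mathbb EN<\infty$ whenever*
$$b>\inf\{\mathbb E_0t(X):\ t\text{ measurable},\ R(t)<1\}.$$

The proofs are in Appendix A. They rest on three ideas.

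First, hidden types are forgotten along a transmission chain at a geometric rate. Chains of polylogarithmic length $k$ therefore suffice to estimate a reproduction number. Reweighting them to an arbitrary new rule can inflate the variance exponentially in $k$. We only consider applying a new rule to a fraction of about $1/k$ of people, which keeps the weights bounded.

Second, convexity makes such small steps sufficient. The best step removes a fraction of about $1/k$ of the distance to the best reproduction number. Halving an error $\delta$ then takes about $V/\delta^2$ cases, ignoring logarithms. Each of these adds at most about $\delta$ to the number of active cases, so that number stays near $Z_0+V/\delta$. Once $\delta$ is below $\Delta/2$, each active case leads to about $1/\Delta$ further cases.

Third, the rule changes many times, and losing a constant factor at every change would destroy the bound. Condition 2 gives a normalization of reproductive values under which a change of rule costs almost nothing.

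**Remark 2.** Theorem 1 quantifies the trade-off in the number of features raised by Wang and Wang (2020). Suppose $\mathcal T$ consists of the rules within budget that use any $d$ of $p$ binary features and take one of $D$ durations. Then $V\le\log2+d\log p+2^d\log D$.

### 2.2 Estimation

The policy runs in epochs $j=1,2,\dots$, starting from any rule in $\mathcal T$. Put
$$\eta_j=j^{-2/3},\qquad k_j=\lceil j^{2/3}\rceil,\qquad \delta_j=e^{-j^{1/3}},\qquad q_j=\lceil k_j^5/\delta_j^2\rceil .$$
Let $M_j$ be the least odd integer that is at least $3(V+j^2)$, and let $m_j=M_jq_j$. Throughout epoch $j$ one randomized rule, with profile $s_j$, is in force. We omit the subscript $j$ in the following steps.

**Step 1.** Divide time into blocks of $k+1$ generations. The cases in the first generation of a block are its *roots*. Continue to the end of the first block by which the epoch has had at least $m$ roots. Order the roots by block, and within a block by an order fixed before they transmit. Split the first $m$ roots into $M$ consecutive groups of size $q$.

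**Step 2.** For $t\in\mathcal T$ put $s^t=(1-\eta)s+\eta s_t$. For a root $v$ and $l\in\{k,k+1\}$, compute
$$U_l(v,t)=\sum_{v=v_0\to v_1\to\cdots\to v_l}\ \prod_{i=0}^{l-1}\frac{s^t(v_i)}{s(v_i)} .$$
The sum is over observed transmission chains, and the weights depend only on recorded values of $(X,Y)$. Let $\widehat R(t)$ be the median over groups of $\sum_vU_{k+1}(v,t)/\sum_vU_k(v,t)$, with $0/0=0$.

**Step 3.** In each group, compute the average number of $k$th-generation descendants per root. If the median of these averages is below $1/k$, set $s_{j+1}=s$. Otherwise set $s_{j+1}=s^t$ for a minimizer $t$ of $\widehat R$.

**Step 4.** Keep $s$ in force for one more block, called the *buffer*, and then start epoch $j+1$.

Every rule used is a mixture of members of $\mathcal T$, so the budget always holds. The small mixture steps follow the idea of conservative policy iteration (Kakade and Langford, 2002). The weights are a branching analogue of the partial-history weights of Hu and Wager (2023). The use of medians goes back to Nemirovsky and Yudin (1983).

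## 3. Optimality

The following bounds apply to every policy within the budget, including those that use rules outside $\mathcal T$.

**Theorem 2.** *Fix $\theta\in(0,1)$.*

*(a) There are constants $c>0$ and $B$ such that, for all sufficiently small $\Delta$, all $V\ge L^4$ and all $Z_0\ge1$, the following holds. There are a feature distribution, a budget and a set $\mathcal T$ of rules within it, with $\log(2|\mathcal T|)\le V$, such that every policy has*
$$\mathbb EN\ge c\left(\frac{Z_0}{\Delta}+\frac{V}{L^3\Delta^2}\right)$$
*in some model that satisfies Conditions 1 and 2 with $Q=0$ and has $\min_{\mathcal T}R(t)\le1-\Delta$.*

*(b) Let $0<\lambda<1/(1-\theta)$. There are constants $c>0$, $B$ and $r<1$ such that, for all sufficiently small $\Delta$ and $Z_0=\lceil1/\Delta\rceil$, the following holds. There are a feature distribution, a budget and a set $\mathcal T$ of rules within it, with $\log|\mathcal T|=O(L)$, such that every policy has*
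$$\mathbb EN\ge c\,\Delta^{-\lambda}$$
*in some model that satisfies Condition 1 and has $\min_{\mathcal T}R(t)\le1-\Delta$.*

The proof is in Appendix B. The models in part (a) have fully observed types. Thus, for $V\ge L^4$ and under Conditions 1 and 2, hidden types increase the minimax outbreak size by at most logarithmic factors. In these models all candidate rules have the same average duration and the same escape probability, so those two criteria cannot identify the rule that stops the outbreak.

In the setting of part (b), the bound of Theorem 1 would be of order $\Delta^{-2}L^{21}$. Hence Condition 2 cannot be dropped when $\theta>1/2$. For $\theta=0.8$, the lower bound holds with every exponent below 5.

## 4. Discussion

Under reciprocal and assortative mixing, subsequent infections can be controlled without modelling transmission. The proof of Theorem 1 uses quarantine only through known transmission probabilities in $[1-\theta,1]$. It therefore applies to other interventions that either block a case completely or leave the case unaffected.

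The result has several limitations. The branching model ignores depletion of susceptible people and changes in behaviour. Records must be complete, including those of cases that quarantine missed. The policy randomizes durations and searches over all of $\mathcal T$, and we make no claim of computational efficiency. Its constants and logarithmic factors were chosen for the proof, and we have not evaluated it on data. We have not proved a matching lower bound for $V<L^4$, nor determined the optimal exponent without Condition 2.

## Appendix A. Proofs of Theorem 1 and Corollary 1

Positive constants $c$, $C$ and $\alpha<1$ depend only on $\theta,r,B$. Inner products are in $L^2(\pi)$, and $r_1=(1+r)/2$. Note that $B^{-1}\le K1\le B$, so $R(s)\le B$. Also, $s'\le a s$ implies $R(s')\le aR(s)$, so $R$ is continuous in the supremum norm.

### A.1 Reproductive values

**Lemma 1.** *(a) For every profile $s$ and every $f\in L^2(\pi)$,*
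$$\langle Kf,sKf\rangle\le R(s)\langle f,Kf\rangle .$$

*(b) If $R(s)\ge r_1$, there is a function $\phi_s$ with $T_s\phi_s=R(s)\phi_s$, $\langle\phi_s,K\phi_s\rangle=1$ and $c\le\phi_s\le C$. For bounded $f$,*
$$\big\|R(s)^{-l}T_s^lf-\langle K\phi_s,f\rangle\phi_s\big\|_\infty\le C\alpha^l\|f\|_\infty. \tag{1}$$

*Proof.* (a) The kernel $T_s$ is symmetric with respect to $\pi/s$. By self-adjointness and the Schur test, its norm on $L^2(\pi/s)$ satisfies $\|T_s\|^l=\|T_s^l\|\le\|T_s^l1\|_\infty$. Hence $\|T_s\|\le R(s)$. It is unitarily equivalent to $s^{1/2}Ks^{1/2}$ on $L^2(\pi)$, which has the same norm as $K^{1/2}sK^{1/2}$. Evaluate the quadratic form of the last operator at $K^{1/2}f$.

(b) Write $R=R(s)$ and $T_s=P+sQ$, where $P$ has density $s\kappa$ with respect to $\pi$. The kernel
$$(R-sQ)^{-1}P=\sum_{l\ge0}R^{-l-1}(sQ)^lP$$
has density between $c$ and $C$. A kernel whose density lies between two positive constants has a bounded positive eigenfunction $\phi$ with eigenvalue $\rho>0$ (Birkhoff, 1957). The density bounds give $\sup\phi\le C\inf\phi$.

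The eigenvalue equation reads $T_s\phi=R\phi+(1-1/\rho)P\phi$, and $P\phi/\phi$ is bounded away from zero. If $\rho\ne1$, iterating would show that the spectral radius of $T_s$ differs from $R$. So $T_s\phi=R\phi$. Scale $\phi$ so that $\langle\phi,K\phi\rangle=1$, which gives $c\le\phi\le C$.

The Markov kernel $f\mapsto T_s(\phi f)/(R\phi)$ dominates $c\pi$. Since $K$ is self-adjoint and $sK\phi=R\phi$, it preserves the probability measure $\phi\,(K\phi)\,\pi$. Doeblin's contraction, applied to $f/\phi$, gives (1). ∎

When $R(s)\ge r_1$, the normalization gives
$$R(s)=\langle K\phi_s,\,sK\phi_s\rangle. \tag{2}$$
Combining (2) with part (a) recovers the known convexity. If $s'=(1-\eta)s+\eta u$ and $R(s')\ge r_1$, then
$$R(s')\le(1-\eta)R(s)+\eta R(u). \tag{3}$$

Put $\bar R(s)=\max\{R(s),r_1\}$. If $R(s)<r_1$, take the first profile $\bar s$ on the segment from $s$ to $1$ with $R(\bar s)=r_1$, and define $\phi_s=\phi_{\bar s}$. Then for all profiles $s,s'$ and all $l\ge0$,
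$$T_s\phi_s\le\bar R(s)\phi_s,\qquad T_s^l\phi_{s'}\le(1+C\alpha^l)\,\bar R(s)^l\phi_s. \tag{4}$$
Indeed, $T_s\le T_{\bar s}$ reduces both claims to the case $R(s)\ge r_1$. The second then follows from (1), because $\langle K\phi_s,\phi_{s'}\rangle\le1$ by the Cauchy–Schwarz inequality for the positive semidefinite form of $K$.

### A.2 One epoch

Write $R_j=R(s_j)$ and $R^*=\min_{\mathcal T}R(t)$. Call epoch $j$ *successful* if the outbreak has ended by the end of that epoch, or if one of the following holds:

(i) $s_{j+1}=s_j$ and $R_j\le1-1/k_j$;

(ii) $R_{j+1}\le(1-\eta_j)R_j+\eta_jR^*+\eta_j\delta_j/2$.

Otherwise the epoch *fails*. In the analysis, the past includes all hidden types.

**Lemma 2.** *There is $j_0=j_0(\theta,r,B)$ such that, for $j\ge j_0$, epoch $j$ fails with conditional probability at most $e^{-j^2}$ given the past.*

*Proof.* Omit the subscript $j$ and take $j$ large. Reveal the roots' descendant trees, to depth $k+1$, in order. Given the earlier trees and the type of the next root, the next tree is a branching process with mean kernel $T_s$. If the outbreak ends before there are $m$ roots, complete the list with fictitious independent trees.

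Suppose each group has a given property with conditional probability at least $9/10$, given the earlier groups. Then at least half of the groups lack it with probability at most $2^M10^{-M/2}\le e^{-M/3}$. We use this for at most $|\mathcal T|+1$ properties, so the total error probability is at most $e^{-j^2}$.

By (4), $T_s^k1\le C_1\bar R(s)^k$ for a constant $C_1\ge1$. Suppose first that $C_1\bar R(s)^k\le1/(10k)$. By Markov's inequality, each group average in Step 3 is below $1/k$ with conditional probability at least $9/10$. Moreover $R(s)\le1-1/k$. So (i) holds with the required probability.

In the remaining case, $R=R(s)$ satisfies $R^k\ge c/k$, since $r_1^k=o(1/k)$. We have
$$1-\theta\eta\le s^t/s\le1+\theta\eta/(1-\theta),\qquad (k+1)\eta\le3 .$$
Hence $R(s^t)\ge r_1$. Also, for $l\le k+1$, the chain weights and the ratios $R(s^t)^l/R^l$ lie in $[c,C]$.

Let $D_l$ be the number of $l$th-generation descendants of a root. Decomposing $D_l$ into martingale increments by generation gives, for $l\le k+1$,
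$$\mathbb ED_l^2\le\|T_s^l1\|_\infty^2+B\sum_{i<l}\|T_s^i1\|_\infty\|T_s^{l-i-1}1\|_\infty^2\le CR^{2l}\Big(1+\sum_{i<l}R^{-i}\Big)\le Ck^2R^{2l}.$$
The same bound holds for $U_l(v,t)\le CD_l$. By (1), the conditional mean of $U_l(v,t)$ is
$$T_{s^t}^l1(\xi_v)=R(s^t)^l\,\langle K\phi_{s^t},1\rangle\,\phi_{s^t}(\xi_v)\,\{1+O(\alpha^l)\}.$$
For $l=k,k+1$ these means are at least $cR^l$, and their ratio is $R(s^t)+O(\alpha^k)$ whatever the type of the root.

Apply Chebyshev's inequality to the two martingale sums in a group. With conditional probability at least $9/10$, the group ratio differs from $R(s^t)$ by at most
$$C(k/\sqrt q+\alpha^k)\le C(\delta k^{-3/2}+\alpha^k)\le\eta\delta/4 .$$
Likewise, if $R>1-1/k$, the group average of $D_k$ is at least $c>1/k$ with conditional probability at least $9/10$.

Outside an event of probability $e^{-j^2}$, therefore, $|\widehat R(t)-R(s^t)|\le\eta\delta/4$ for all $t$, and the median in Step 3 is below $1/k$ only if $R\le1-1/k$. If it is below $1/k$, then (i) holds. Otherwise $R_{j+1}\le\min_tR(s^t)+\eta\delta/2$, and (3) gives (ii). ∎

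### A.3 A stretch of successful epochs

Let $z_j$ be the size of the first generation of epoch $j$, and let $N_j$ be the number of cases in the epoch. Both are zero after extinction. Fix $\ell\ge0$. For $j>\ell$, let $G_j$ be the event that epochs $\ell+1,\dots,j-1$ are all successful.

**Lemma 3.** *Conditionally on the past at the start of epoch $\ell+1$,*
$$\mathbb E\sum_{j>\ell}N_j1_{G_j}\le e^{C(\ell+1)^{4/3}}\left(\frac{z_{\ell+1}}\Delta+\frac{VL^{20}}{\Delta^2}\right).$$

*Proof.* Let $F$ denote any factor of the form $e^{C(\ell+1)^{4/3}}$, and put $\Lambda=B/\delta_{\ell+1}$.

*The reproduction numbers.* On $G_j$, as long as the outbreak continues,
$$R_j\le\max\{R^*+\Lambda\delta_j,\ 1-1/k_j\}. \tag{5}$$
This holds for $j=\ell+1$ because $R_j\le B$, and it is preserved by (i). Suppose (ii) holds. If $R_j\le R^*+\Lambda\delta_j$, then
$$R_{j+1}\le R^*+(1-\eta_j/2)\Lambda\delta_j\le R^*+\Lambda\delta_{j+1}.$$
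Otherwise $R_{j+1}\le R_j\le1-1/k_j$. This proves (5). It also shows that $R_{j+1}\le\max\{R_j,R^*+\Lambda\delta_j\}$ after a successful epoch.

Let $J$ be the least $j>\ell$ with $\Lambda\delta_j\le\Delta/2$. Then $J\le FL^3$ and $1/\delta_J\le F/\Delta$. On $G_j$ with $j\ge J$, we obtain
$$\bar R(s_j)\le1-\Delta',\qquad\Delta'=\min\{\Delta/2,\ 1/k_J,\ 1-r_1\}\ge\Delta/F. \tag{6}$$

Define the *potential* of a generation in epoch $j$ as the sum of $\phi_{s_j}$ over its cases. It is within constant factors of the generation size. Let $\Phi_j$ be the potential of the first generation of epoch $j$, and let $\mathbb E_j$ denote conditional expectation at that time.

*Epochs before $J$.* Work on $G_j$ and put $y_j=(1+\Lambda\delta_j)^{k_j+1}$. Let $\Psi_i$ be the potential at the start of block $i$ of the epoch. Let $\tau$ be the first block at whose start the cumulative root count reaches $m_j$ or the outbreak is extinct. This is a bounded stopping time, and $\sum_{i<\tau}\Psi_i\le Cm_j$. By (4) and (5), a block multiplies the expected potential by at most $y_j$. Therefore
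$$\mathbb E_j\Psi_\tau\le\Phi_j+C(y_j-1)m_j .$$
The next profile is determined when the buffer starts. So the second inequality in (4) applies to the buffer with $s'=s_{j+1}$, and
$$\mathbb E_j\Phi_{j+1}\le(1+C\alpha^{k_j})\,y_j^2\,\{\Phi_j+C(y_j-1)m_j\}. \tag{7}$$
Summing expected generation sizes over blocks $1,\dots,\tau+1$ also gives
$$\mathbb E_jN_j\le Ck_jy_j^3(\Phi_j+m_j). \tag{8}$$

Now $\sum_{j>\ell}(k_j+1)\Lambda\delta_j\le C(\ell+1)^{4/3}$. Hence $\prod_{j>\ell}y_j\le F$ and $y_j-1\le Fk_j\delta_j$. Also $\prod_j(1+C\alpha^{k_j})\le C$. Since $k_jm_j\le CVj^6\delta_j^{-2}$, comparison with an integral gives
$$\sum_{j<J}k_j\delta_jm_j\le\frac{CVJ^{20/3}}{\delta_J}\le\frac{FVL^{20}}\Delta,\qquad\sum_{j<J}k_jm_j\le\frac{FVL^{20}}{\Delta^2}.$$
The events $G_j$ decrease, so iterating (7) yields
$$\mathbb E\Phi_j1_{G_j}\le F\,(z_{\ell+1}+VL^{20}/\Delta),\qquad \ell<j\le J. \tag{9}$$
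Finally, $\sum_{j<J}k_j\le FL^5\le F/\Delta$. Thus (8) and (9) bound the contribution of the epochs before $J$ as required.

*Epochs from $J$ onward.* Work on $G_j$. By (4) and (6), each generation reduces the expected potential by a fraction at least $\Delta'$. If $N_j'$ counts the cases before the buffer, optional stopping gives
$$\mathbb E_j\Psi_{\tau+1}+c\Delta'\,\mathbb E_jN_j'\le\Phi_j .$$
Put $w=(1-\Delta')^{k_j+1}$ and condition on the start of the buffer. The expected number of cases in the buffer is at most $C(1-w)\Psi_{\tau+1}/\Delta'$. By (4), the expectation of $\Phi_{j+1}$ is at most $(1+C\alpha^{k_j})\,w\,\Psi_{\tau+1}$. Together these give
$$\frac{\mathbb E_j\Phi_{j+1}}{1+C\alpha^{k_j}}+c\Delta'\,\mathbb E_jN_j\le\Phi_j .$$
Multiply by $1_{G_j}$, divide by $\prod_{J\le i<j}(1+C\alpha^{k_i})$, take expectations and sum. We obtain
$$\mathbb E\sum_{j\ge J}N_j1_{G_j}\le C\,\mathbb E\Phi_J1_{G_J}/\Delta'.$$
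Now (6) and (9) finish the proof. ∎

### A.4 Proof of Theorem 1

We first need a bound that holds regardless of failures. Every case in the first generation of epoch $j+1$ descends, within $3(k_j+1)$ generations, from one of the $z_j$ initial cases of epoch $j$ or from one of its first $m_j$ roots. The number of descendants of one case within that depth has conditional $L^2$ norm at most $C^{k_j}$. Minkowski's inequality gives $\|z_{j+1}\|_2\le C^{k_j}(\|z_j\|_2+m_j)$, and hence
$$\|z_{\ell+1}\|_2\le e^{C(\ell+1)^{5/3}}(Z_0+V).$$

Let $A_\ell$ be the event that epoch $\ell$ fails, and let $A_0$ be the sure event. Assign each epoch to the last failure before it. By Lemma 3 and the Cauchy–Schwarz inequality,
$$\mathbb EN\le\sum_{\ell\ge0}\mathbb P(A_\ell)^{1/2}\,e^{C(\ell+1)^{5/3}}\left(\frac{Z_0+V}\Delta+\frac{VL^{20}}{\Delta^2}\right).$$
Use $\mathbb P(A_\ell)\le1$ for $\ell<j_0$ and Lemma 2 for $\ell\ge j_0$. The series converges and gives the stated bound. In particular, $N<\infty$ almost surely. ∎

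### A.5 Proof of Corollary 1

Enumerate the nonnegative rational step functions on finitely many rational boxes that satisfy the budget. In epoch $j$, use the first $j$ of them as $\mathcal T$, with $V=\log(2j)$.

Suppose some enumerated rule has reproduction number $R^*<1$. Define success using this $R^*$. Lemma 2 applies once that rule has entered the list, and $m_j$ obeys the bounds used above with $V=1$. The preceding proof then gives $\mathbb EN<\infty$.

It remains to find such a rule. Choose $t$ and $\varepsilon>0$ with $R(t)<1$ and $\mathbb E_0t(X)+\varepsilon<b$. Let $\mu$ be the sum of the law of $X$ among uninfected people and its law under $\pi$. Take nonnegative rational step functions $t_n$ with $\|t_n-\min(t+\varepsilon,n)\|_{L^1(\mu)}\to0$. For large $n$ they satisfy the budget, and $\pi\{t_n(X)<t(X)\}\to0$. If $R(t_n)\ge r_1$, then (2) and Lemma 1 give
$$R(t_n)\le R(t)+C\,\pi\{t_n(X)<t(X)\}.$$
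Thus $R(t_n)<1$ for large $n$. ∎

## Appendix B. Proof of Theorem 2

In all the models below, $Y\equiv1$. The features of all cases, including the initial ones, are independent and distributed as among uninfected people. Each case has a potential number of secondary cases $D\in\{0,4\}$, which is realized if the case transmits.

Examine the cases one at a time, generation by generation. The rule applied to the next case is fixed before its features are drawn. Let $S_n$ be $Z_0-n$ plus the realized secondary cases of the first $n$ cases. Then $N$ is the first zero of $S_n$.

Suppose every case has conditional mean offspring at least $1+g$, where $g>0$. The increments of $S_n$ lie in $[-1,3]$, so Hoeffding's lemma shows that $\exp(-gS_n/4+ng^2/8)$, stopped at $N$, is a supermartingale. Hence
$$\mathbb P(n<N<\infty)\le\exp(-gZ_0/4-ng^2/8),\qquad n\ge0. \tag{10}$$

### B.1 Part (a)

The construction hides one informative feature at each of several scales. Let $H$ be the largest integer with $\Delta\le\theta2^{-H}/(4H)$. Then $H\asymp L$ and $2^H\ge c/(H\Delta)$. Put $p=\lfloor e^{(V-1)/H}\rfloor$. For small $\Delta$ we have $\log p\ge H^2$ and $\log p\ge cV/H$.

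Let $X=(G,\sigma)$ be uniform on $\{1,\dots,H\}\times\{-1,1\}^p$, and let $b=1/2$. For $\mathbf j\in\{1,\dots,p\}^H$ define $t_{\mathbf j}(X)=1\{\sigma_{j_G}=1\}$. These rules form $\mathcal T$. For $0\le i\le H$, let $\mathbb P_{\mathbf j}^{(i)}$ be the model with
$$\mathbb E(D\mid X)=a(X)=\bar a+2^{-G}\sigma_{j_G}1\{G\le i\},$$
where $\bar a$ is defined by
$$\bar a\,(1-\theta/2)=1-\Delta+\frac{\theta(1-2^{-H})}{2H}.$$
For small $\Delta$, we have $\bar a>1$ and $0.4\le a\le3$. If $\nu$ is the law of $X$, then $K(x,\cdot)=a(x)\nu$. With $\pi\propto\nu/a$, its density is a constant multiple of $a(x)a(x')$. So Conditions 1 and 2 hold with $Q=0$ and an absolute constant $B$.

For a randomized rule within the budget, let $h(X)$ be the probability of a duration of at least 1. Then $\mathbb Eh\le1/2$ and $\mathbb E(h\sigma_{j_G}\mid G)\le1/2$. The mean offspring under $\mathbb P^{(i)}_{\mathbf j}$ is therefore
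$$\mathbb E\{(1-\theta h)a\}\ge1-\Delta+\frac{\theta(2^{-i}-2^{-H})}{2H}. \tag{11}$$
The models of the theorem are those with $i=H$. In them, $t_{\mathbf j}$ attains equality in (11), so $R(t_{\mathbf j})=1-\Delta$. Inequality (11) also shows that every policy has $\mathbb EN\ge Z_0/\Delta$. For $i<H$, the right side of (11) is at least $1+g_i$, where $g_i=\theta2^{-i}/(8H)$.

Put $n_i=\lfloor H4^i\log p\rfloor$ and $n_{-1}=0$. The event $\{n_{i-1}<N\le n_i\}$ is determined by $n_i$ independent records $(X,D)$ and independent randomization. For one record, the likelihood ratio of $\mathbb P^{(H)}_{\mathbf j}$ to $\mathbb P^{(i)}_{\mathbf j}$ is
$$1+1\{G>i\}\,2^{-G}\sigma_{j_G}\,u(D),\qquad u(4)=\frac1{\bar a},\quad u(0)=-\frac1{4-\bar a}.$$
Under $\mathbb P^{(i)}_{\mathbf j}$, given $X$ with $G>i$, the variable $u(D)$ has mean zero and second moment at most 1.

Fix $j_1,\dots,j_i$, and let $\mathbf j,\mathbf j'$ be two completions. The inner product of their likelihood ratios for $n_i$ records is at most
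$$\prod_{l>i:\ j_l=j_l'}\exp(n_i4^{-l}/H)\le\prod_{l>i:\ j_l=j'_l}p^{1/4}.$$
So the uniform mixture over completions has $\chi^2$ divergence at most $(1+p^{-3/4})^H-1$ from $\mathbb P^{(i)}_{\mathbf j}$. For small $\Delta$, its total variation distance is at most $e^{-H}$.

Let $\bar{\mathbb P}$ be the uniform mixture of all the models $\mathbb P_{\mathbf j}^{(H)}$. For $1\le i<H$ we have $n_{i-1}g_i^2\ge c(\log p)/H\ge cH$. Apply (10) under $\mathbb P_{\mathbf j}^{(i)}$ to each event $\{n_{i-1}<N\le n_i\}$, for $0\le i<H$, and sum:
$$\bar{\mathbb P}(N\le n_{H-1})\le e^{-g_0/4}+He^{-cH}+He^{-H}\le1-c/H .$$
For some $\mathbf j$, therefore,
$$\mathbb EN\ge c\,n_{H-1}/H\ge c\,4^H\log p\ge\frac{cV}{L^3\Delta^2}.$$
Together with $\mathbb EN\ge Z_0/\Delta$, this proves (a). ∎

### B.2 Part (b)

The construction resembles the combination-lock examples of reinforcement learning (see Krishnamurthy et al., 2016). For $\beta\in(1/2,1)$, put $u_0=\beta/(1-\theta+\theta\beta)<1$. As $\beta\to1$, the ratio $\log\beta/\log u_0$ tends to $1/(1-\theta)$. Fix $\beta$ so that this ratio exceeds $\lambda$.

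Let $X\in\{0,1\}^p$ have independent coordinates with $\mathbb P(X_j=0)=\beta$. Take $b=1-\beta$ and $t_j(X)=X_j$. In the *null model*, $D$ has mean $\bar a=(1+\Delta)/(1-\theta+\theta\beta)$ independently of $X$. Every rule within the budget then gives mean offspring at least $1+\Delta$. By (10), under any policy the null outbreak survives with probability at least $1-e^{-1/4}>0.22$.

In *model $j$*, the type also contains a counter in $\{0,\dots,m\}$. It counts the consecutive cases with $X_j=0$ in the ancestral line ending at the case itself, capped at $m$. The mean of $D$ is $\bar a/2$ when the counter equals $m$, and $\bar a$ otherwise. Condition 1 holds with infections of people with $X_j=1$ as the community part. The remaining infections have mean at most $(1+\Delta)u_0$, which is below $r=(1+u_0)/2$ for small $\Delta$.

We now choose $m$ so that $R(t_j)\le x=1-\Delta$ in model $j$. Under $t_j$, follow every line of descent from a case with counter $i$ until its first later case with counter 0. Give such a case weight $x^{-l}$ if it occurs $l$ generations later, and let $f_i$ be the expected total weight. With $u=\beta\bar a/x\in[u_0,1)$, all the $f_i$ are finite and positive, and
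$$f_0\le(1-u_0)\frac{1+\Delta}{1-\Delta}\left(\frac1{1-u}-\frac{u^m}2\right)\le1+C\Delta-cu_0^m .$$
Let $m$ be the largest integer with $cu_0^m\ge C\Delta$, so that $f_0\le1$. The function $f$ that equals 1 at counter 0 and $f_i$ at counter $i\ge1$ satisfies $T_{s_{t_j}}f\le xf$. Thus $R(t_j)\le1-\Delta$. Moreover $m=O(L)$ and $\beta^{-m}\ge c\Delta^{-\lambda}$.

Set $n=\lfloor\beta^{-m}/20\rfloor$ and $p=\lceil\beta^{-2m}\rceil$, so that $\log p=O(L)$. For $m$ given feature vectors, the number of coordinates at which all of them vanish is binomial with mean $p\beta^m$. It exceeds twice its mean with probability at most $\exp(-\beta^{-m}/3)$. By a union bound over at most $n^m$ subsets, with probability $1-o(1)$ this happens for no $m$ of the first $n$ feature vectors.

On that event, whatever the policy does, each of the first $n$ cases has counter $m$ for at most $2p\beta^m$ values of $j$. So for some $j$, the null probability that any of them has counter $m$ is at most $2n\beta^m+o(1)\le0.1+o(1)$. Model $j$ and the null model can be coupled to agree until such a case appears. In model $j$ we therefore have $\mathbb P(N>n)\ge0.1$ for small $\Delta$, and $\mathbb EN\ge c\Delta^{-\lambda}$. ∎
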